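# Bisimilarity Distances for Differential Privacy: The Asymmetric One Is a Linear Program, and the Symmetric Ones Encode Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimilarity distances certify differential privacy of labelled Markov chains, whose exact privacy parameters are uncomputable. For approximate differential privacy, Chistikov, Murawski and Purser introduced a symmetric distance and a tighter asymmetric one. The best known algorithms for both use an NP oracle, and it has remained open whether either can be computed in polynomial time. We show that the asymmetric distance is the value of a linear program of polynomial size, which can be written in the style of the occupancy couplings of Calo et al., although mass is not conserved. The distance can therefore be computed exactly in polynomial time. It also equals the greatest-fixed-point relaxation previously proposed in its place, which answers a second open question. For the symmetric distance, we show that the threshold problem is in NP ∩ coNP, and that it is at least as hard as simple stochastic games for every fixed rational $e^\varepsilon>1$. The same lower bound holds for the multiplicative distance used for pure differential privacy.

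## 1 Introduction

A randomized system is differentially private if neighboring inputs lead to nearly indistinguishable observations (Dwork et al., 2006). When the system is a labelled Markov chain, the inputs are initial states and the observations are infinite sequences of labels. Verifying privacy then means comparing the laws of two stochastic processes. The exact comparison is undecidable (Chistikov et al., 2019), so one looks for upper bounds that can be computed from the transition kernel.

Bisimilarity distances (Desharnais et al., 2004) are a natural source of such bounds. Chatzikokolakis et al. (2014) gave a multiplicative version for pure $\varepsilon$-privacy. For $(\varepsilon,\delta)$-privacy with $\alpha=e^\varepsilon$, Chistikov et al. (2018) defined a symmetric distance $\mathrm{bd}_\alpha$ that bounds $\delta$, and Chistikov et al. (2019) improved it to an asymmetric distance $\mathrm{ld}_\alpha$. The classical distance is computable in polynomial time (Chen et al., 2012), but the algorithms for $\mathrm{bd}_\alpha$ and $\mathrm{ld}_\alpha$ need an NP oracle. Chistikov et al. (2019) therefore introduced a polynomial-time upper bound $\mathrm{lgd}_\alpha\ge\mathrm{ld}_\alpha$, and left open whether the two agree.

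In a separate line of work, Calo et al. (2024) identified the classical discounted distance with an optimal transport distance between processes. They replaced couplings of trajectories by *occupancy couplings*, which record how much mass passes through each pair of transitions. The distance then becomes a small linear program (LP) with flow constraints and transition coherence constraints.

In this paper we show by a concavity argument that $\mathrm{ld}_\alpha=\mathrm{lgd}_\alpha$, and we write this distance as an LP in the same style. The appropriate couplings no longer conserve mass, and the associated operator can expand distances, but the occupancies still satisfy linear constraints. The resulting LP computes $\mathrm{ld}_\alpha$ exactly. The symmetric distance turns out to be a maximum of such LPs, in which an opponent chooses the direction of transport at each pair of states. This places it in NP ∩ coNP. We then show that choosing directions is enough to play an arbitrary simple stochastic game. A polynomial-time algorithm for $\mathrm{bd}_\alpha$ would thus solve these games in polynomial time, which to our knowledge remains open.

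**Notations.** We write $xy$ for the ordered pair $(x,y)$ and $\langle\cdot,\cdot\rangle$ for the scalar product. The total mass of a nonnegative vector $\pi$ is $|\pi|$. Inequalities between functions hold pointwise. All numerical inputs are rational and given in binary.

## 2 Preliminaries

A labelled Markov chain consists of a set $\mathcal X$ of $n$ states, a next-state distribution $P_x$ for each state $x$, and a label for each state. Let $M_x$ be the law of the label sequence started at $x$. Throughout, $\alpha=e^\varepsilon>1$ is rational and $\beta=\alpha-1$. The chain is $(\varepsilon,\delta)$-private if
$$\delta_\alpha(xy)=\sup_E\big(M_x(E)-\alpha M_y(E)\big)\le\delta$$
for all neighboring initial states $x,y$, where $E$ ranges over measurable sets of label sequences.

### 2.1 Bisimilarity distances for differential privacy

Let $\mathcal D$ be the set of functions $d:\mathcal X^2\to[0,1]$ that vanish on the diagonal. For $d\in\mathcal D$ and distributions $p,q$, define
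$$K(d;p,q)=\max\big\{\langle p-\alpha q,f\rangle:\ f\in[0,1]^{\mathcal X},\ \ f(x)-\alpha f(y)\le d(xy)\ \ (\forall xy)\big\}.\tag{1}$$
Let $\mathcal E$ be the set of pairs with different labels, and put
$$\Gamma d(xy)=\begin{cases}1&xy\in\mathcal E,\\ K(d;P_x,P_y)&\text{otherwise,}\end{cases}\qquad \Gamma^{\rm sym}d(xy)=\max\{\Gamma d(xy),\Gamma d(yx)\}.$$
Both operators are monotone. They take values in $\mathcal D$, because $f=0$ is feasible and $P_x-\alpha P_x\le0$. Their least fixed points are $\mathrm{ld}_\alpha$ and $\mathrm{bd}_\alpha$, respectively, and $\delta_\alpha\le\mathrm{ld}_\alpha\le\mathrm{bd}_\alpha$ (Chistikov et al., 2018, 2019).

The relaxation $\mathrm{lgd}_\alpha$ is the greatest fixed point of the operator that returns $0$ where $\mathrm{ld}_\alpha$ vanishes and agrees with $\Gamma$ elsewhere. We will often use the Knaster–Tarski principle: the least fixed point of a monotone operator $T$ lies below every $d$ with $Td\le d$.

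The multiplicative distance of Chatzikokolakis et al. (2014) is $\log R^*$, where $R^*$ is the least fixed point of the following operator on symmetric functions $R:\mathcal X^2\to[1,\infty]$. At $xy\in\mathcal E$ it returns $\infty$. At other pairs it returns the least $z\ge1$ such that
$$\langle P_x,f\rangle\le z\langle P_y,f\rangle\quad\text{and}\quad\langle P_y,f\rangle\le z\langle P_x,f\rangle$$
for all $f\in[0,1]^{\mathcal X}$ that satisfy $f(x')\le R(x'y')f(y')$ whenever $R(x'y')<\infty$. If there is no such $z$, it returns $\infty$.

### 2.2 Simple stochastic games

A simple stochastic game has $N\ge2$ vertices, including a winning sink and a losing sink. Every other vertex $v$ has two successors $v_0,v_1$ and an operation $\mathrm{op}_v\in\{\max,\min,\mathrm{avg}\}$. Accordingly, the next vertex is chosen by the maximizer, by the minimizer, or by a fair coin. The game is *stopping* if, under every pair of positional strategies, a sink is reached almost surely from every vertex.

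We use the following results of Condon (1992). The value of a stopping game is the unique solution of
$$\mathrm{val}(\text{win})=1,\qquad\mathrm{val}(\text{lose})=0,\qquad\mathrm{val}(v)=\mathrm{op}_v\big(\mathrm{val}(v_0),\mathrm{val}(v_1)\big).\tag{2}$$
Its entries are rationals with denominators at most $4^N$. The problem SSG of deciding whether $\mathrm{val}(v)>1/2$ reduces in polynomial time to its restriction to stopping games. In a stopping game we may assume $v_0\ne v_1$, since a vertex with a single successor can be bypassed.

## 3 The asymmetric distance as a linear program

We first express (1) as a transport problem. A *skewed coupling* of $p$ and $q$ is a pair $(\pi,\rho)$ of nonnegative vectors, indexed by $\mathcal X^2$ and $\mathcal X$, such that
$$\sum_y\pi(zy)-\alpha\sum_x\pi(xz)+\rho(z)=p(z)-\alpha q(z)\qquad(\forall z).\tag{3}$$
Mass sent from $x$ to $y$ is multiplied by $\alpha$ on arrival and may be sent on again, while $\rho$ is mass that is discarded. Every ordinary coupling satisfies (3) with $\rho=0$. We write $\Pi(p,q)$ for the polyhedron of skewed couplings.

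**Lemma 1.** *For $d\in\mathcal D$,*
$$K(d;p,q)=\min_{(\pi,\rho)\in\Pi(p,q)}\big(\langle\pi,d\rangle+|\rho|\big),$$
*and the minimum is attained at a vertex. Every skewed coupling has $|\pi|=1+|\rho|/\beta$, and hence*
$$\langle\pi,d\rangle+|\rho|+\beta=\langle\pi,d+\beta\rangle.\tag{4}$$

Since $|\pi|$ can exceed one, $\Gamma$ is not the Bellman operator of a Markov decision process. For an example, take four states $i,j,k,o$. Let $d(ij)=d(jk)=t\le1/(1+\alpha)$, and let all other off-diagonal entries be $1$. Let $p$ put mass $1/\alpha$ on $i$ and the rest on $o$, and let $q$ be concentrated on $k$. Then $K(d;p,q)=1-1/\alpha+(1+1/\alpha)t$, whose slope in $t$ exceeds one. Our analysis will use concavity in place of nonexpansiveness.

For use in Section 4, we work in slightly greater generality. An *orientation* $\sigma$ assigns to each pair $xy$ either $xy$ or $yx$. Put $\Gamma_\sigma d(xy)=\Gamma d(\sigma(xy))$, let $d_\sigma$ be the least fixed point of $\Gamma_\sigma$, and let $\mathcal Z_\sigma$ be the zero set of $d_\sigma$. The identity orientation gives $d_\sigma=\mathrm{ld}_\alpha$.

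**Lemma 2.** *The set $\mathcal Z_\sigma$ can be computed in polynomial time. If $d\in\mathcal D$ vanishes on $\mathcal Z_\sigma$ and $d\le\Gamma_\sigma d$, then $d\le d_\sigma$.*

Let $\mathcal A=\mathcal X^2\setminus(\mathcal E\cup\mathcal Z_\sigma)$, and write $b_{xy}=P_{x'}-\alpha P_{y'}$ when $\sigma(xy)=x'y'$. Place an initial mass $\nu_0\ge0$ on the pairs, and move it by skewed couplings until it leaves $\mathcal A$. Let $\nu(xy)$ be the total mass that visits $xy$. Let $\mu(xy,x'y')$ be the total that it passes on to $x'y'$, and $\xi(xy,z)$ the total that it discards at $z$. These quantities satisfy
$$\nu(xy)=\nu_0(xy)+\sum_{x'y'\in\mathcal A}\mu(x'y',xy)\qquad(\forall xy\in\mathcal X^2),\tag{5}$$
$$\sum_{y'}\mu(xy,zy')-\alpha\sum_{x'}\mu(xy,x'z)+\xi(xy,z)=\nu(xy)\,b_{xy}(z)\qquad(\forall xy\in\mathcal A,\ z\in\mathcal X).\tag{6}$$
We call any solution with $\mu,\xi\ge0$ a *skewed occupancy coupling*. Equation (5) is an undiscounted form of the flow constraint of Calo et al. (2024), and (6) replaces their two transition coherence constraints.

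**Theorem 1.** *For every orientation $\sigma$ and every $\nu_0\ge0$,*
$$\langle\nu_0,d_\sigma\rangle=\min\Big\{\sum_{xy\in\mathcal E}\nu(xy)+|\xi|\ :\ (\nu,\mu,\xi)\text{ is a skewed occupancy coupling}\Big\}.$$

The LP has $O(n^4)$ variables and $O(n^3)$ equality constraints. This answers both questions about the asymmetric distance.

**Corollary 1.** *The distance $\mathrm{ld}_\alpha$, and more generally each $d_\sigma$, can be computed exactly in time polynomial in the encoding length of the chain and of $\alpha$. Moreover, $\mathrm{ld}_\alpha=\mathrm{lgd}_\alpha$.*

The results of this section are proved in Appendix B.

## 4 The symmetric distances as games

### 4.1 Upper bound

Since $\Gamma^{\rm sym}=\max_\sigma\Gamma_\sigma$, the symmetric distance describes a game in which one player picks the direction of transport and the other picks a skewed coupling. The first player can commit to all directions in advance.

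**Theorem 2.** *We have $d_\sigma\le\mathrm{bd}_\alpha$ for every orientation $\sigma$, and $d_\sigma=\mathrm{bd}_\alpha$ for some $\sigma$. Deciding whether $\mathrm{bd}_\alpha(xy)$ exceeds a given rational is in NP ∩ coNP, even when $\alpha$ is part of the input.*

The proof, in Appendix C, uses identity (4): after a shift by $\beta$, the cost of a skewed coupling is homogeneous in the distance.

### 4.2 Lower bounds

At $\alpha=1$ the two directions have the same cost, so there is no game. Any positive privacy budget changes this.

**Theorem 3.** *For every fixed rational $\alpha>1$, SSG reduces in polynomial time to deciding whether $\mathrm{bd}_\alpha(xy)$ exceeds a given rational.*

The proof is in Appendix D. Its main difficulty is that the two directions differ because $P_x$ and $P_y$ overlap, and overlapping mass can usually be left on the diagonal at no cost. Simple gadgets therefore lose a fixed fraction of the mass with every choice of the maximizer, and they only simulate heavily discounted games. We prevent this loss by forcing some mass along a path of length two, where its growth uses up exactly the spare capacity. In addition, neither chain can store the current vertex of the game, since its law does not depend on the players. We store that vertex as the sum of two uniform shares, one in each chain.

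For the multiplicative distance, a direct construction suffices (Appendix E).

**Theorem 4.** *From a stopping game, one can construct in polynomial time a labelled Markov chain with states $s_v^0,s_v^1$ such that $R^*(s_v^0s_v^1)=1+\mathrm{val}(v)$ for every vertex $v$. In particular, SSG reduces to deciding whether $R^*(xy)>3/2$.*

## 5 Discussion

**Which distance to use.** The asymmetric distance was already known to give the better privacy bound. Corollary 1 and Theorem 3 show that it also avoids a computational obstacle that the symmetric one cannot. An optimal skewed occupancy coupling, together with the zero set, is a privacy certificate that can be checked in polynomial time.

**Limitations of the theory.** We do not decide whether $\mathrm{bd}_\alpha$ is computable in polynomial time, and we give no reduction from it to SSG. The direct translation has one action for each vertex of $\Pi(P_x,P_y)$, and there may be exponentially many. For the multiplicative distance we prove only a lower bound. Our results do not concern the gap between these distances and the true privacy parameters.

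**Faster algorithms.** Corollary 1 relies on a general LP solver. Calo et al. (2024) solve their LP by a Sinkhorn-type method. Extending that method to (5)–(6) would require a regularizer suited to flows that gain mass.

## A Extended discussion of related work

**Privacy distances.** The closest work is that of Chistikov et al. (2018, 2019). Their NP upper bounds already use the dual of (1), and Lemma 1 is a rearrangement of that dual. Their 2019 paper also computes the zero set of $\mathrm{ld}_\alpha$ in polynomial time. Fixing the zeros and passing to a greatest fixed point is the method of Chen et al. (2012). What was missing for $\alpha>1$ was a proof that this step preserves the answer.

Approximate couplings also underlie program logics for privacy (Barthe et al., 2012). Chatterjee et al. (2026) study the complementary task of refuting privacy claims.

**Concave fixed-point equations.** The scaling argument in Lemma 2 is a standard device for monotone concave maps, going back to Krasnosel'skii; see Kennan (2001). Gawlitza and Seidl (2011) combine strategy improvement with linear programming to solve monotone systems built from maxima, minima and affine maps. The proof of Theorem 2 follows that pattern.

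**Distances and games.** For systems with nondeterministic choice, behavioral distances have been studied through games and related fixed-point problems (Fu, 2012; van Breugel and Worrell, 2014), and through robust decision processes (Suilen and Pérez, 2026). There the maximizer is part of the model. In Theorems 3 and 4 the model is purely probabilistic, and the maximizer comes from the definition of the distance. The four-state gadget in Appendix E is modeled on the Boolean gadgets in the P-hardness proof of Chen et al. (2012). The shares in Appendix D are ordinary additive secret sharing.

## B The proof of Theorem 1

### B.1 Proof of Lemma 1

The diagonal constraints in (1) read $-\beta f(x)\le0$, so the explicit constraint $f\ge0$ is redundant. Remove it, and assign multipliers $\pi(xy)$ to the pair constraints and $\rho(x)$ to the constraints $f(x)\le1$. LP duality gives the stated minimum. It is attained at a vertex because $\Pi(p,q)$ lies in the nonnegative orthant and the objective is bounded below. Summing (3) over $z$ gives $-\beta|\pi|+|\rho|=-\beta$, which implies the remaining claims. ∎

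### B.2 Proof of Lemma 2

By Lemma 1, each coordinate of $\Gamma_\sigma$ is a minimum of finitely many nondecreasing affine functions. Hence $\Gamma_\sigma$ is monotone, concave and continuous, and $\Gamma_\sigma^k0$ increases to $d_\sigma$.

Suppose that $\operatorname{supp}d\subseteq\operatorname{supp}d'$. Then $\lambda d\le d'$ for some $\lambda\in(0,1]$, and
$$\Gamma_\sigma d'\ge\Gamma_\sigma(\lambda d)\ge\lambda\Gamma_\sigma d.$$
So the support of $\Gamma_\sigma d$ depends only on the support of $d$. The sets $S_k=\operatorname{supp}\Gamma_\sigma^k0$ therefore satisfy $S_{k+1}=\operatorname{supp}\Gamma_\sigma\mathbf 1_{S_k}$. They increase with $k$, so they are constant from $k=n^2$ on. Thus $\mathcal Z_\sigma$ is the complement of $S_{n^2}$, which we find by solving at most $n^4$ instances of (1) with $d$ taking values in $\{0,1\}$.

For the second claim, let $T=\Gamma_\sigma^{n^2}$. This map is monotone and concave, it satisfies $d\le Td$, and $T0$ is positive outside $\mathcal Z_\sigma$. Let $\lambda$ be the largest number in $[0,1]$ with $\lambda d\le d_\sigma$. Then
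$$d_\sigma=Td_\sigma\ge T(\lambda d)\ge\lambda Td+(1-\lambda)T0\ge\lambda d+(1-\lambda)T0.$$
If $\lambda<1$, this gives $d_\sigma>\lambda d$ on the support of $d$, so $\lambda$ could be increased. Hence $\lambda=1$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

Treat $\nu$ as a free variable, and assign multipliers $V(xy)$ to (5) and $f_{xy}(z)$ to (6). The dual LP maximizes $\langle\nu_0,V\rangle$ subject to
$$V=1\text{ on }\mathcal E,\qquad V=0\text{ on }\mathcal Z_\sigma,\qquad V(xy)=\langle b_{xy},f_{xy}\rangle\quad(xy\in\mathcal A),$$
$$f_{xy}\le1,\qquad f_{xy}(x')-\alpha f_{xy}(y')\le V(x'y')\qquad(xy\in\mathcal A,\ x'y'\in\mathcal X^2).$$
The choice $V=d_\sigma$ is feasible, with each $f_{xy}$ a maximizer in (1).

Conversely, take any feasible solution and put $V^+=\max\{V,0\}$. The diagonal lies in $\mathcal Z_\sigma$, so $f_{xy}\ge0$. It follows that $V\le1$ and $V^+\in\mathcal D$. Each $f_{xy}$ is feasible in (1) for $V^+$, so $V^+\le\Gamma_\sigma V^+$. Lemma 2 now gives $V\le V^+\le d_\sigma$. The dual optimum is therefore $\langle\nu_0,d_\sigma\rangle$, and strong duality proves the theorem.

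The LP can be written down in polynomial time by Lemma 2, and solved exactly in polynomial time. Taking $\nu_0$ to be the indicator of $xy$ gives $d_\sigma(xy)$.

Finally, $\mathrm{ld}_\alpha$ is a fixed point of the operator defining $\mathrm{lgd}_\alpha$. Any fixed point $d$ of that operator vanishes where $\mathrm{ld}_\alpha$ does and satisfies $d\le\Gamma d$, so $d\le\mathrm{ld}_\alpha$ by Lemma 2. Hence $\mathrm{lgd}_\alpha=\mathrm{ld}_\alpha$. ∎

## C The proof of Theorem 2

Since $\Gamma_\sigma\le\Gamma^{\rm sym}$, we have $d_\sigma\le\mathrm{bd}_\alpha$. Choose $\sigma$ to maximize $\sum_{xy}d_\sigma(xy)$, and write $d=d_\sigma$. It suffices to show that $\Gamma^{\rm sym}d=d$, as this implies $\mathrm{bd}_\alpha\le d$.

Obtain $\tau$ from $\sigma$ by reversing the direction exactly at the pairs where $\Gamma^{\rm sym}d>d$. Then $\Gamma_\tau d=\Gamma^{\rm sym}d\ge d$. Write $e=d_\tau$. We claim that $e\ge d$.

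Suppose not. Then
$$\lambda=\min_{xy}\frac{e(xy)+\beta}{d(xy)+\beta}$$
lies in $(0,1)$. Let $I$ be the set of minimizing pairs. For $xy\in I$ we have $e(xy)<d(xy)$, so $xy\notin\mathcal E$. Let $(\pi,\rho)$ be a skewed coupling that attains $\Gamma_\tau e(xy)$. By (4),
$$\lambda\big(d(xy)+\beta\big)=\langle\pi,e+\beta\rangle\ge\lambda\langle\pi,d+\beta\rangle\ge\lambda\big(\Gamma_\tau d(xy)+\beta\big)\ge\lambda\big(d(xy)+\beta\big).$$
Equality holds throughout. The first inequality then shows that $\pi$ is supported on $I$, and the last shows that $\tau(xy)=\sigma(xy)$.

Let $d'$ equal $e$ on $I$ and $d$ elsewhere. The couplings just chosen give $\Gamma_\sigma d'\le d'$ on $I$. Outside $I$, monotonicity gives $\Gamma_\sigma d'\le\Gamma_\sigma d=d'$. Hence $d\le d'$, which is false on $I$. This proves the claim.

It follows that $e=\Gamma_\tau e\ge\Gamma_\tau d=\Gamma^{\rm sym}d\ge d$. The choice of $\sigma$ forces $e=d$, and so $\Gamma^{\rm sym}d=d$.

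For the complexity bound, guess $\sigma$, compute $d_\sigma$ by Corollary 1, and check that $\Gamma^{\rm sym}d_\sigma=d_\sigma$. Some guess passes this test, and every guess that passes has $d_\sigma=\mathrm{bd}_\alpha$. Both answers to the threshold question thus have certificates that can be checked in polynomial time. ∎

## D The proof of Theorem 3

We first show how to confine transport to a prescribed graph. We then construct a graph on which the available couplings simulate the game.

### D.1 General tools

Let $Q$ be a transition kernel on a set $\mathcal S$ of $m\ge2$ states, and let $G$ be an undirected graph on $\mathcal S$ without loops. Call a skewed coupling *legal* if $\rho=0$ and $\pi$ is supported on the diagonal and on the edges of $G$, taken in either direction. By Lemma 1, legal couplings have $|\pi|=1$.

**Lemma 3.** *Suppose that for every edge $xy$, both $\Pi(Q_x,Q_y)$ and $\Pi(Q_y,Q_x)$ contain a legal coupling. Let $\gamma\in(0,1)$, and let $g$ assign $0$ or $1$ to each edge. Let $D$ be the unique function on edges, extended by zero to the diagonal, that satisfies*
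$$D(xy)=(1-\gamma)g(xy)+\gamma\max_{x'y'\in\{xy,\,yx\}}\ \min_{\pi\in\Pi(Q_{x'},Q_{y'})\text{ legal}}\langle\pi,D\rangle.\tag{7}$$
*One can construct in polynomial time a labelled Markov chain whose states include $\mathcal S$, and a rational $t>0$, such that $\mathrm{bd}_\alpha=tD$ on all edges.*

*Proof.* The solution of (7) exists and is unique because the right-hand side is a $\gamma$-contraction in the supremum norm.

*Step 1: arbitrary ground costs.* Let $c:\mathcal S^2\to[0,\beta]$ be symmetric and zero on the diagonal. Put $\Lambda=\alpha^3m^2/\beta$ and $\kappa=(1-\gamma)/\Lambda$. Give all states of $\mathcal S$ one label. Add absorbing states $\bot$ and $o_{uv}$, for distinct $u,v\in\mathcal S$, each with a label of its own. From $x\in\mathcal S$, move to $z\in\mathcal S$ with probability $\gamma Q_x(z)$, and to $o_{uv}$ with probability $\kappa w_x(uv)$, where
$$w_x(uv)=\begin{cases}\alpha+c(uv)&x=u,\\1&x=v,\\\alpha&\text{otherwise.}\end{cases}$$
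The remaining probability goes to $\bot$.

All weights are at most $\alpha+\beta\le\alpha^2$. So $w_x(uv)-\alpha w_y(uv)$ can be positive only when $uv=xy$, in which case it equals $c(xy)$. The probability of moving to $\bot$ lies between $\kappa(\Lambda-\alpha^2m^2)=\kappa\Lambda/\alpha$ and $\kappa\Lambda$, so $P_x(\bot)\le\alpha P_y(\bot)$.

If $d=1$ on $\mathcal E$, the constraints in (1) between different labels are vacuous, and the maximization separates over labels. For such $d$ and for $x,y\in\mathcal S$, we obtain
$$\Gamma^{\rm sym}d(xy)=\kappa c(xy)+\gamma\max\big\{K(d;Q_x,Q_y),\,K(d;Q_y,Q_x)\big\},\tag{8}$$
where $K$ is now taken over $\mathcal S$.

*Step 2: excluding illegal couplings.* By Cramer's rule, we can compute a rational $\zeta\in(0,1]$ of polynomial length that bounds from below every nonzero coordinate of every vertex of every $\Pi(Q_x,Q_y)$. Put $t=\zeta\kappa\beta/2$. Choose $c=t\Lambda g$ on edges and $c=\beta$ on all other off-diagonal pairs. This is allowed because $t\Lambda\le\beta$.

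Let $\bar d$ equal $t$ on edges, $0$ on the diagonal, and $1$ elsewhere. Using legal couplings in (8) gives $\Gamma^{\rm sym}\bar d\le(1-\gamma)t+\gamma t=t$ on edges. Thus $\Gamma^{\rm sym}\bar d\le\bar d$, and $\mathrm{bd}_\alpha\le t$ on edges. On the other off-diagonal pairs of $\mathcal S$, (8) gives $\mathrm{bd}_\alpha\ge\kappa\beta$.

Now evaluate costs with $d=\mathrm{bd}_\alpha$. A legal coupling costs at most $t$. Since $\kappa\beta\le1$, an illegal vertex costs at least $\zeta\kappa\beta=2t$. At every edge, the minimum in Lemma 1 is therefore attained by a legal coupling, and (8) says that $\mathrm{bd}_\alpha/t$ solves (7). ∎

The next lemma identifies the legal couplings.

**Lemma 4.** *Let $h:\mathcal S\to\mathbb Z$ change by at most one along each edge, and suppose that $\langle p-\alpha q,\alpha^h\rangle=0$. Then every legal coupling of $p$ and $q$ is supported on edges $xy$ with $h(x)=h(y)+1$.*

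*Proof.* Multiplying (3) by $\alpha^{h(z)}$ and summing gives
$$\sum_{xy}\pi(xy)\big(\alpha^{h(x)}-\alpha^{h(y)+1}\big)=0.$$
Every term is nonpositive, so every term vanishes. ∎

### D.2 The construction

Take a stopping game and identify its vertices with $\mathbb Z_N$. For $i\in\{0,1\}$, define a vertex $r_i(v)$ and a set $T_i(v)$ as follows.

| Type of $v$ | $r_i(v)$ | $T_i(v)$ |
|---|---|---|
| max | $v$ | $\{v_i\}$ |
| min | $v$ | $\{v_0,v_1\}$ |
| avg | $v_i$ | $\{v\}$ |
| sink | $v$ | $\{v\}$ |

With $a,b$ ranging over $\mathbb Z_N$, introduce the states
$$\mathcal U=\{A_a,A'_a,B_b,B'_b\},\qquad\mathcal W=\{J_{ab},O^0_{ab},O^1_{ab}\},$$
and let $\mathcal S=\mathcal U\cup\mathcal W\cup(\mathcal U\times\mathbb Z_N)\cup(\mathcal W\times\mathbb Z_N)$.

Under $Q$, a state $s\in\mathcal U\cup\mathcal W$ moves to a uniform element of $\{s\}\times\mathbb Z_N$. A state $(u,a)$ with $u\in\mathcal U$ moves according to $p_a$, and a state $(w,b)$ with $w\in\mathcal W$ moves according to $q_b$. Identifying states with point masses and setting $C=2N(\alpha+1)$, these distributions are
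$$Cp_a=(\alpha+1)A_a+(\alpha+1)(N-1)A'_a+\sum_{b'}\big(\alpha O^0_{ab'}+O^1_{ab'}\big),$$
$$Cq_b=(\alpha+1)B_b+(\alpha+1)(N-1)B'_b+\sum_{a'}\big(O^0_{a'b}+\alpha O^1_{a'b}\big).$$

The graph $G$ has two kinds of edges. *Move edges* join $\mathcal U$ to $\mathcal W$, and each carries a target set of game vertices. They are listed below, with $v=a+b$ and $i\in\{0,1\}$. Each edge determines its $a$ and $b$, so the targets are well defined.

| Move edge | Target set |
|---|---|
| $A_aJ_{ab}$ and $B_bJ_{ab}$ | $\{v\}$ |
| $A_aO^1_{ab}$ | $T_1(v)$ |
| $B_bO^0_{ab}$ | $T_0(v)$ |
| $A'_aO^i_{a'b}$ with $a'\ne a$ | $\{r_0(v)\}$ |
| $B'_bO^i_{ab'}$ with $b'\ne b$ | $\{r_1(v)\}$ |

A *share edge* joins $(u,a)$ to $(w,b)$ whenever $uw$ is a move edge whose target set contains $a+b$. We say that it *represents* the vertex $a+b$.

**Lemma 5.** *For a move edge $uw$, the legal couplings of $Q_u$ and $Q_w$, in either order, are exactly the ordinary couplings supported on share edges. For each $v$ in the target set of $uw$, one of them uses only edges that represent $v$.*

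*Proof.* The two supports are disjoint. Apply Lemma 4 with $h=1$ on the support of the first distribution and $h=0$ elsewhere. No state both sends and receives mass, so (3) reduces to the usual marginal constraints. For the last claim, take $a$ uniform and $b=v-a$. ∎

Define
$$\theta_0=\frac{\alpha+1}{2\alpha N},\qquad\theta_1=\frac{N-1}{2N},\qquad\theta_2=\frac{\alpha-1}{2\alpha N},$$
so that $\theta_0+2\theta_1+\theta_2=1$.

**Lemma 6.** *There is exactly one legal coupling in $\Pi(p_a,q_b)$. It puts total mass*

- *$\theta_0$ on the two edges $A_aJ_{ab}$ and $B_bJ_{ab}$,*
- *$\theta_1$ on the edges $A'_aO^i_{a'b}$,*
- *$\theta_1$ on the edges $B'_bO^i_{ab'}$, and*
- *$\theta_2$ on the edge $A_aO^1_{ab}$.*

*The same holds for $\Pi(q_b,p_a)$, with $B_bO^0_{ab}$ in place of $A_aO^1_{ab}$.*

*Proof.* We multiply all masses by $C$, and let $a'\ne a$ and $b'\ne b$ throughout. The table gives the nonzero entries of $C(p_a-\alpha q_b)$, together with a level $h$. Every other state, including $O^0_{ab}$, has entry $0$ and is given level $1$.

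| State | Entry | Level |
|---|---|---|
| $A_a$ | $\alpha+1$ | 2 |
| $O^1_{ab}$ | $1-\alpha^2$ | 1 |
| $B_b$ | $-\alpha(\alpha+1)$ | 0 |
| $A'_a$ | $(\alpha+1)(N-1)$ | 1 |
| $O^0_{a'b}$, $O^1_{a'b}$ | $-\alpha$, $-\alpha^2$ | 0 |
| $O^0_{ab'}$, $O^1_{ab'}$ | $\alpha$, $1$ | 1 |
| $B'_b$ | $-\alpha(\alpha+1)(N-1)$ | 0 |

All neighbors of $A_a$ have level $1$, so $h$ changes by at most one along edges. When the entries are weighted by $\alpha^h$, the first three rows sum to zero, as do the next two and the last two. By Lemma 4, mass moves only from one level to the level below. We now determine it from (3).

1. The state $B_b$ must receive $\alpha+1$. Its neighbors of level $1$ all have entry zero, so they can only pass on mass that comes from $A_a$. Of these, only $J_{ab}$ is adjacent to $A_a$. Hence $J_{ab}$ sends $\alpha+1$ to $B_b$, and receives $(\alpha+1)/\alpha$ from $A_a$.

2. The state $O^1_{ab}$ must receive at least $(\alpha^2-1)/\alpha$, necessarily from $A_a$. Together with step 1, this exhausts the supply $\alpha+1$ of $A_a$. So $O^1_{ab}$ sends nothing, and $A_a$ sends nothing elsewhere.

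3. The only remaining states that send mass are $A'_a$ and the states $O^i_{ab'}$. The level-$0$ neighbors of $A'_a$ are $O^0_{a'b}$ and $O^1_{a'b}$, which must receive $1$ and $\alpha$, respectively. The only level-$0$ neighbor of $O^i_{ab'}$ is $B'_b$, which receives its whole supply.

These flows satisfy (3) at every state, and dividing by $C$ gives the stated masses.

For the reverse order, use the involution
$$A_a\leftrightarrow B_a,\qquad A'_a\leftrightarrow B'_a,\qquad J_{ab}\leftrightarrow J_{ba},\qquad O^0_{ab}\leftrightarrow O^1_{ba}.$$
It preserves the set of move edges and exchanges $p_a$ with $q_a$, so the same argument applies. ∎

### D.3 Completing the proof

Lemmas 5 and 6 verify the hypothesis of Lemma 3. Let $g=1$ on the share edges that represent the winning sink and $g=0$ on all other edges. Set
$$1-\gamma=\frac{\theta_2}{8N\cdot8^N}.$$
Let $U\in[0,1]^{\mathbb Z_N}$ be the unique fixed point of the monotone contraction given by
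$$U(v)=(1-\gamma^2)\mathbf 1_{\{v=\text{win}\}}+\gamma^2\Big(\theta_0U(v)+\theta_1U(r_0(v))+\theta_1U(r_1(v))+\theta_2\max_i\min_{v'\in T_i(v)}U(v')\Big).\tag{9}$$
Assign the value $U(v)/(1+\gamma)$ to each share edge that represents $v$. Assign $\gamma\min_{v\in T}U(v)/(1+\gamma)$ to each move edge with target set $T$. This assignment solves (7), by Lemma 5 at move edges and by Lemma 6 at share edges. Lemma 3 therefore gives
$$\mathrm{bd}_\alpha(xy)=\frac{t\,U(v)}{1+\gamma}\qquad\text{for }x=(A_0,0),\ y=(J_{0v},v).\tag{10}$$

It remains to compare $U$ with $\mathrm{val}$. They agree at the sinks. At any other vertex, (9) simplifies to
$$U(v)=\gamma_v\,\mathrm{op}_v\big(U(v_0),U(v_1)\big),\qquad\gamma_v=\frac{\gamma^2\theta}{1-\gamma^2+\gamma^2\theta},$$
where $\theta=2\theta_1$ at average vertices and $\theta=\theta_2$ otherwise. In both cases $\theta_2\le\theta\le1$, so $1-\gamma_v\le\eta:=2(1-\gamma)/\theta_2$.

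The right-hand side of (9), evaluated at $\mathrm{val}$, is at most $\mathrm{val}$. Hence $U\le\mathrm{val}$.

For the other direction, let the maximizer play greedily with respect to $\mathrm{val}$ and the minimizer greedily with respect to $U$. If $v'$ is the resulting random successor of a non-sink vertex $v$, then
$$\mathrm{val}(v)-U(v)\le\eta+\mathbb E\big[\mathrm{val}(v')-U(v')\big].$$
The game is stopping, so from any vertex a sink is reached within $N$ steps with probability at least $2^{-N}$. The expected duration is thus at most $N2^N$, and
$$0\le\mathrm{val}-U\le N2^N\eta=\tfrac14\,4^{-N}.$$

If $\mathrm{val}(v)>1/2$, the bound on denominators gives $\mathrm{val}(v)\ge\frac12+\frac12 4^{-N}$. Hence $\mathrm{val}(v)>1/2$ if and only if $U(v)>1/2$. By (10), this holds if and only if $\mathrm{bd}_\alpha(xy)>t/(2+2\gamma)$. The chain and the threshold have polynomial size and are constructed in polynomial time. ∎

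## E The proof of Theorem 4

For each vertex $v$, create two states $s_v^0,s_v^1$ that share a fresh label. For each non-sink $v$, create four states $z_v^{ij}$, with $i,j\in\{0,1\}$, that share another fresh label. The state $z_v^{ij}$ moves to $s_{v_0}^i$ or $s_{v_1}^j$ with probability $1/2$ each. The states $s_v^0$ and $s_v^1$ move uniformly to the following sets.

| Type of $v$ | From $s_v^0$ | From $s_v^1$ |
|---|---|---|
| max | $\{z_v^{00}\}$ | $\{z_v^{11}\}$ |
| avg | $\{z_v^{00}\}$ | $\{z_v^{10},z_v^{01}\}$ |
| min | $\{z_v^{00},z_v^{11}\}$ | $\{z_v^{10},z_v^{01}\}$ |

Add two absorbing states with fresh, distinct labels. Both states of the losing sink move to the first of these. The two states of the winning sink move to them with probabilities $(2/3,1/3)$ and $(1/3,2/3)$, respectively. Writing $R_v=R^*(s_v^0s_v^1)$, we have $R_{\rm lose}=1$ and $R_{\rm win}=2$.

Apart from the pair of the winning sink, any two states with the same label give equal probability to each next label. So the function that equals $1$ on the diagonal, $\infty$ on $\mathcal E$ and $2$ elsewhere is mapped below itself. In particular, every $R_v$ is finite.

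Fix a non-sink $v$, put $a=R_{v_0}$ and $b=R_{v_1}$, and drop the subscript $v$. Since $v_0\ne v_1$, test functions can be chosen independently on the two successor labels. Therefore $R^*(z^{ij}z^{kl})$ equals $a$ if only the first indices differ, $b$ if only the second indices differ, and $\max\{a,b\}$ if both differ.

We list test functions by their values on $(z^{00},z^{10},z^{01},z^{11})$, up to scaling, and set them to zero elsewhere. The function $f^*=(1,a,b,\max\{a,b\})$ is feasible because $a,b\ge1$.

- **Max vertex.** The constraints bound both ratios by $\max\{a,b\}$, and $f^*$ attains this bound.
- **Average vertex.** Every feasible $f$ satisfies
$$\tfrac12\big(a^{-1}+b^{-1}\big)f(z^{00})\le\tfrac12\big(f(z^{10})+f(z^{01})\big)\le\tfrac12(a+b)f(z^{00}).$$
The harmonic mean is at most the arithmetic mean, so both ratios are at most $(a+b)/2$. Again $f^*$ attains the bound.
- **Min vertex.** Matching states that differ only in the first index bounds both ratios by $a$. Matching by the second index bounds them by $b$. The feasible function $(1,\min\{a,b\},\min\{a,b\},1)$ attains $\min\{a,b\}$.

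Thus $R_v=\mathrm{op}_v(R_{v_0},R_{v_1})$ at every non-sink vertex. The function $v\mapsto R_v-1$ solves (2), and so equals $\mathrm{val}$. ∎
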